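# Confidence bands for functions with few peaks and troughs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Horowitz (2013) proposed confidence bands that are centred at a conventional estimator and may fail on a small proportion of the domain. We show that bands of this kind can be valid in finite samples without any smoothness assumption. We assume that the regression function, defined on the $d$-dimensional cube, has a bounded number of peaks and troughs on every line and every higher-dimensional cross-section. Bounds on that number, on the function, on the design density and on the error variance are taken as known.

Any estimator can then be given a band whose width is of the order of its root mean integrated squared error plus $n^{-4/(d+9)}$. For sub-Gaussian errors, a second band has width of order $n^{-2/(d+5)}$ throughout the class. When the error distribution is unspecified, both powers of $n$ are optimal, with no logarithmic gap. They are the rates usually associated with two bounded derivatives in dimension $d+1$. The main step is geometric: outside a set of prescribed small measure, every function in the class is within $w$ of a step function on $O(w^{-(d+1)/2})$ parallelepipeds.

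## 1. Introduction

### 1.1. Motivation

A confidence band for a regression function has to allow for a bias that the data cannot bound. Hall and Horowitz (2013) suggested keeping the usual estimator and bandwidth, widening the usual band by a constant factor, and giving up coverage at a small proportion of points. Their theory is asymptotic and concerns a fixed function with at least two Hölder-continuous derivatives. They observed that the points given up tend to lie near the peaks and troughs of the function.

That observation raises a question. Suppose we know that there are few peaks and troughs, but know nothing about derivatives, or even about continuity. Can most points still be covered, in finite samples, by a band of conventional width? A count of peaks has no units, and a scientist may be willing to bound it when unable to bound a second derivative.

We show that the answer is yes, in every dimension, and we determine how narrow such bands can be.

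### 1.2. Features of our approach, and competing methods

The class we study, $\mathcal P_K$, is defined in Section 2.1. It consists of bounded functions with at most $K$ turning points on each line, and at most $K$ islands and $K$ lakes at each height on each higher-dimensional cross-section. It contains all suitably bounded quasiconvex functions, as well as functions with saddles, jumps and several modes.

The table compares our results with the classical estimation and testing rates. The last column is the order below which a uniformly valid band cannot be guaranteed to shrink, however smooth the true function happens to be.

| Assumption | Optimal width over the class | Limit of adaptation |
|---|---|---|
| One bounded derivative | $n^{-1/(d+2)}$ | $n^{-2/(d+4)}$ |
| **Few peaks and troughs** | $n^{-2/(d+5)}$ | $n^{-4/(d+9)}$ |
| Two bounded derivatives | $n^{-2/(d+4)}$ | $n^{-4/(d+8)}$ |

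Our upper bounds require a design density bounded above and below. The first rate is attained for sub-Gaussian errors, and the second for errors with bounded conditional variance. The lower bounds use the fact that the error distribution is unspecified. If the function depends on only $k$ linear combinations of the covariates, the same bands attain these rates with $k$ in place of $d$, without knowing $k$ or the combinations.

It follows that an estimator converging at the usual rate for smoothness $\beta$ admits a valid band of the same order of width whenever $\beta\le 4d/(d+1)$. This range always includes $\beta=2$, and it cannot be enlarged.

When $d=1$ our exponents are the familiar ones for one derivative. The new phenomenon occurs for $d\ge2$.

### 1.3. Intuition

Consider a parallelepiped on which the estimator is nearly constant, and cut it into a fixed number of congruent cells. A contour of the regression function $g$ can pass through only a small proportion of the cells, whatever the shape of the parallelepiped. Hence, if $g$ leaves the band on a sizeable set, it does so on whole cells, and residual averages over those cells reveal it. The width of the band therefore depends on how many parallelepipeds are needed to make $g$ nearly constant on each.

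To count them, slice each cube of side $\delta$ into layers on which $g$ varies by at most $w$. Two random points of a typical cube lie in the same layer with probability of order at least $w/\delta$. The segment joining them contains a turning point with probability $O(\delta)$. If $\delta$ is a small multiple of $w^{1/2}$, most pairs of points in a layer can therefore see each other within the layer.

A set with this property fits, apart from a small portion, in a parallelepiped of comparable volume. There are $O(w^{-(d+1)/2})$ layers, and each needs only a bounded number of pieces.

### 1.4. Literature review

Low (1997) showed that pointwise intervals cannot adapt to unknown smoothness while remaining uniformly valid. Responses include self-similarity conditions (Giné and Nickl, 2010; Bull, 2012) and surrogate targets (Genovese and Wasserman, 2008).

Coverage across the domain goes back to Wahba (1983). Our criterion is the noncovered-points criterion of Cai, Low and Ma (2014), who obtained adaptation over a factor of two in Hölder smoothness. The quadratic statistic we use comes from the theory of $L_2$ confidence balls (Robins and van der Vaart, 2006; Bull and Nickl, 2013). Aronow and Lopatto (2026) extended that theory to rough design densities. In these papers a smoothness assumption controls the unresolved part of the function.

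Finite-sample inference under univariate shape restrictions was developed by Hengartner and Stark (1995), Dümbgen (2003), Davies, Kovac and Meise (2009) and Cai, Low and Xia (2013). Diakonikolas, Kane and Nikishkin (2015) combined few crossings with a quadratic statistic to test univariate distributions. Mukherjee et al. (2024) studied least squares estimation of multivariate quasiconvex functions.

For quasiconvex functions, the exponent $(d+1)/2$ can be anticipated by stacking approximations to convex sets (Dudley, 1974; Bronshtein, 1976). The same parabolic scaling underlies wedgelets (Donoho, 1999). Theorem 3.1 shows that neither convex nor smooth contours are needed. A related idea in the smooth case is the link between tangencies with lines and the total curvature of a foliation (Langevin and Levitt, 1982).

Our count of cells is a version of Vitushkin's argument; see Yomdin and Comte (2004). The visibility probability is Beer's index of convexity, whose relation to large convex subsets was studied by Balko et al. (2017). Our second band uses minimum distance selection in the manner of Yatracos (1985). The lower bounds use the mixture method described by Ingster and Suslina (2003).

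## 2. Methodology

### 2.1. Model

Put $Q=(0,1)^d$. Write $|\cdot|$ for Lebesgue measure and $\|\cdot\|$ for the norm of $L_2(Q)$. We observe $n\ge4$ independent copies of $(X,Y)$, where

$$Y=g(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)\le\sigma^2. \tag{2.1}$$

The variable $X$ has a density $p$ on $Q$ with $0<p_0\le p\le p_1$. The constants $p_0,p_1$ and $\sigma>0$ are known. The density and the conditional error distributions are not. For one result we also assume

$$E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}\quad\text{for all }t\in\mathbb R. \tag{2.2}$$

For an integer $K\ge1$, let $\mathcal P_K$ be the class of Borel functions $g:Q\to[-1,1]$ with the following two properties.

**(a)** The intersection of any line with $Q$ can be cut at no more than $K$ points so that $g$ is monotone on each remaining open interval.

**(b)** For every affine subspace $F$ of dimension at least two, and every $t$, each of the sets $F\cap\{g>t\}$ and $F\cap\{g\le t\}$ has at most $K$ connected components whose closures lie in $Q$.

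The components in (b) are the islands around peaks and the lakes around troughs. Condition (b) excludes a dust of tiny spikes, which few lines would meet.

Borel quasiconvex and quasiconcave functions with values in $[-1,1]$ belong to $\mathcal P_1$. Every semialgebraic function with values in $[-1,1]$ belongs to some $\mathcal P_K$, by uniform finiteness (van den Dries, 1998). Membership is preserved when $g$ is composed with a continuous nondecreasing map of $[-1,1]$ into itself.

For $1\le k\le d$, let $\mathcal P_{K,k}$ consist of those $g\in\mathcal P_K$ that depend on $x$ only through its orthogonal projection on some $k$-dimensional subspace. Thus $\mathcal P_{K,d}=\mathcal P_K$.

### 2.2. Properties required of a confidence band

A band assigns a random interval $\mathcal B(x)$ to each $x\in Q$. Given $\alpha,\xi\in(0,1)$, we call it *honest* if

$$P\big[\,|\{x\in Q:g(x)\notin\mathcal B(x)\}|\le\xi\,\big]\ge1-\alpha \tag{2.3}$$

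for every distribution in the model with $g\in\mathcal P_K$. Estimators and bands are assumed jointly measurable in $x$ and the data.

By Fubini's theorem and Markov's inequality, (2.3) implies that the proportion of points covered with probability less than $\nobreak 1-\alpha_0$ is at most $(\alpha+\xi)/\alpha_0$. Taking $\alpha=\xi=\alpha_0\xi_0/2$ therefore gives coverage probability at least $1-\alpha_0$ at a proportion at least $1-\xi_0$ of points. This is a finite-sample form of the Hall–Horowitz requirement, in which the exceptional points may depend on $n$.

Some exceptional points must be allowed. The indicator of a single point belongs to $\mathcal P_1$ and generates the same data as the zero function.

### 2.3. The algorithm

A *box* is a closed, nondegenerate parallelepiped of any shape and orientation. A *step function* $s$ consists of finitely many boxes in $Q$, with disjoint interiors, and a value in $[-1,1]$ for each. Write $N(s)$ for the number of boxes, $D(s)$ for their union, and $\|u\|_s^2=\int_{D(s)}u^2$.

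Put

$$c_d=6\cdot5^d,\qquad m=\lceil8c_dK/\xi\rceil,\qquad\tau^2=4+\sigma^2.$$

Cut each box of $s$ into $m^d$ congruent *cells* by dividing its edges into $m$ equal parts. There are $M(s)=m^dN(s)$ cells $A$, and $s_A$ denotes the value of $s$ on $A$.

Theorem 3.1, applied with $\theta=\xi/4$, provides finite sets $\mathcal S_{k,J}$ of step functions. Let $\mathcal S$ be their union over $1\le k\le d$ and $1\le J\le n$. Ties in minimisations over $\mathcal S$ are broken by a fixed ordering.

**Step 1. Estimators of $g$.** Compute any estimator $\hat g$ from the full sample. Reserve $\ell=\lfloor n/2\rfloor$ observations, and compute an estimator $\hat g_1$ from the others. Both may use conventional, data-driven smoothing parameters.

**Step 2. Choosing boxes.** Choose $s\in\mathcal S$ to minimise

$$\|\hat g_1-s\|_s^2+M(s)^{1/2}/n. \tag{2.4}$$

**Step 3. Computing residuals.** With $i$ and $j$ ranging over the reserved observations, put

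$$Z_{iA}=|A|^{-1/2}(Y_i-s_A)1_A(X_i),\qquad U=\frac1{\ell(\ell-1)}\sum_{i\ne j}\sum_AZ_{iA}Z_{jA}.$$

**Step 4. Constructing the band.** Put

$$\bar T=2\max(U,0)+\frac{8p_1\tau^2M(s)^{1/2}}{\alpha\ell},\qquad\hat r=2\xi^{-1/2}\Big(\|\hat g-s\|_s+\frac{\bar T^{1/2}}{p_0}\Big).$$

The band is $\hat g(x)\pm\hat r$.

### 2.4. A band with its own centre

Jumps can make the integrated squared error large even when an estimator is accurate at most points. Our second band avoids this loss. Using the full sample, define

$$\hat V(s)=\sum_A\Big|\frac1n\sum_{i=1}^n(Y_i-s_A)1_A(X_i)\Big|,$$

$$\Delta(s)=M(s)+\min\{\log\#\mathcal S_{k,J}+J+k:\ s\in\mathcal S_{k,J}\},$$

$$r(s)=\frac2{p_0\xi}\bigg[\hat V(s)+\tau\Big\{\frac{2\Delta(s)+2\log(1/\alpha)}n\Big\}^{1/2}\bigg].$$

Let $\tilde s$ minimise $r$ over $\mathcal S$, and set $\tilde s=0$ outside $D(\tilde s)$. The band is $\tilde s(x)\pm r(\tilde s)$.

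### 2.5. Two remarks on the algorithms

**Remark 1 (Understating $K$).** If $g$ belongs only to $\mathcal P_{K'}$ with $K'>K$, the proofs show that (2.3) holds with $\xi$ replaced by $\xi(3+K'/K)/4$. The guarantee thus deteriorates linearly in the true count.

**Remark 2 (Computation).** Coverage of the first band holds for any step function with $|D(s)|\ge1-\xi/4$ that is chosen without the reserved observations. For example, one may lay thin boxes along the contours of $\hat g_1$. The search over $\mathcal S$ serves only to guarantee the width. We make no claim that this search is computationally efficient, and our constants are not optimised.

## 3. Theoretical properties

### 3.1. Theoretical background

Both bands rest on a deterministic result.

**Theorem 3.1.** *Let $0<\theta<1$. There is a constant $C=C(d,K,\theta)$ such that, for all integers $1\le k\le d$ and $J\ge1$, there is a finite set $\mathcal S_{k,J}$ of step functions with the following properties.*

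1. *Every $s\in\mathcal S_{k,J}$ satisfies $|D(s)|\ge1-\theta$ and*
$$N(s)+\log\#\mathcal S_{k,J}\le C\,2^{J(k+1)/2}.$$
2. *For every $g\in\mathcal P_{K,k}$, some $s\in\mathcal S_{k,J}$ satisfies $\|g-s\|_s\le2^{-J}$. If $k=d$, it can be chosen so that $|g-s|\le2^{-J}$ throughout each box.*

The bound on $\#\mathcal S_{k,J}$ allows only a bounded number of bits per box, although the boxes can have arbitrary orientations. This is why the rates below contain no logarithms.

### 3.2. Theoretical properties of coverage and width

**Theorem 3.2.** *Assume (2.1) and $p_0\le p\le p_1$. For any square-integrable estimators $\hat g$ and $\hat g_1$ as in Step 1, the band of Section 2.3 satisfies (2.3) for all $n\ge4$ and all $g\in\mathcal P_K$. If $g\in\mathcal P_{K,k}$, then*

$$E\hat r^2\le C_1\big(E\|\hat g-g\|^2+E\|\hat g_1-g\|^2\big)+C_2\,n^{-8/(k+9)}.$$

*Here $C_1$ depends only on $\alpha,\xi,p_0,p_1,\sigma$, and $C_2$ depends in addition on $d$ and $K$.*

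**Theorem 3.3.** *Assume also (2.2). The band of Section 2.4 satisfies (2.3) for all $n\ge4$ and all $g\in\mathcal P_K$. If $g\in\mathcal P_{K,k}$, then*

$$E\,r(\tilde s)\le C_3\,n^{-2/(k+5)},$$

*where $C_3$ depends only on $\alpha,\xi,p_0,p_1,\sigma,d$ and $K$.*

Neither exponent can be improved, even for bands of variable width under a much weaker coverage requirement. Let $\mathcal Q_k$ be the class of infinitely differentiable quasiconvex functions of $x_1,\dots,x_k$ satisfying $|g|\le\min(1,\sigma)/2$ on $Q$. Fix $0<\lambda\le\min(1,\sigma)/(4d)$, and put

$$g_0(x)=\lambda(x_1+x_2^2+\dots+x_k^2).$$

**Theorem 3.4.** *Let $X$ be uniform on $Q$, and let $Y\in\{-\sigma,\sigma\}$ have conditional mean $g(X)$. Suppose that, for some $\gamma>0$, a band satisfies*

$$\int_QP_g\{g(x)\in\mathcal B(x)\}\,dx\ge\gamma\quad\text{for all }g\in\mathcal Q_k.$$

*Then its mean width $W=\int_Q|\mathcal B(x)|\,dx$ satisfies*

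$$\sup_{g\in\mathcal Q_k}E_gW\ge c\,n^{-2/(k+5)},\qquad E_{g_0}W\ge c\,n^{-4/(k+9)},$$

*where $c>0$ depends only on $\gamma,\lambda,\sigma$ and $d$.*

These distributions satisfy (2.1) and (2.2), and $\mathcal Q_k\subset\mathcal P_{1,k}$. Theorem 3.4 therefore applies to every honest band, with $\gamma=(1-\alpha)(1-\xi)$.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose $\hat g$ and $\hat g_1$ have mean integrated squared error $O(n^{-2\beta/(2\beta+d)})$ at some $g\in\mathcal P_K$. If $\beta\le4d/(d+1)$, then $E\hat r=O(n^{-\beta/(2\beta+d)})$. If $\beta>4d/(d+1)$, no honest band has expected mean width of that order at the polynomial $g_0$ with $k=d$, under the distribution in Theorem 3.4.*

This follows because $\beta/(2\beta+d)\le4/(d+9)$ is equivalent to $\beta\le4d/(d+1)$.

For $\beta=2$ and $d\ge2$ the inequality is strict. Since $C_1$ does not depend on $K$, we may then let $K$ increase slowly with $n$ and retain width $O(n^{-2/(d+4)})$. The resulting band is eventually honest over each fixed class $\mathcal P_K$.

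## Appendix: Proofs

In Sections A.1–A.3, $C$ denotes a constant depending only on $d$, and $C_*$ a constant depending only on $d,K,\theta$. Their values may change between occurrences.

### A.1. Counting cells

Call a subset of $Q$ *mixed at $t$* if it meets both $\{g>t\}$ and $\{g\le t\}$.

**Lemma A.1.** *Let $g\in\mathcal P_K$, and cut a $k$-dimensional box in $\mathbb R^d$ into $m^k$ congruent closed cells, where $m\ge1$ is any integer. Of the cells contained in $Q$, at most $c_dKm^{k-1}$ are mixed at any given $t$.*

*Proof.* Colour the points of $Q$ according to whether $g>t$. Call a face of a cell, possibly the cell itself, *minimal* if it is mixed and none of its proper faces is mixed. Every mixed cell has a minimal face, of some dimension $j\ge1$. That face lies in one of the $\binom kj(m+1)^{k-j}$ affine subspaces of dimension $j$ determined by the grid. We claim that each such subspace $F$ contains at most $6K$ minimal $j$-faces lying in $Q$.

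If $j=1$, condition (a) shows that the colour is locally constant on $F\cap Q$ except at $2K+1$ or fewer points. Every mixed edge contains one of these points, and each point belongs to at most two edges in $F$.

If $j\ge2$, the relative boundary of a minimal face is connected and has a single colour. The face contains a point of the other colour. The component of that point, within the part of $F$ having its colour, cannot meet the relative boundary. It therefore lies inside the face, and its closure lies in $Q$. Different faces give different components, so (b) permits at most $2K$ such faces.

A $j$-face belongs to at most $2^{k-j}$ cells. Hence the number of mixed cells is at most

$$6K\sum_{j=1}^k\binom kj(4m)^{k-j}\le c_dKm^{k-1}.\qquad\square$$

For a step function $s$ with cells $A$, define

$$\mu_A=\int_A(g-s_A)\,p,\qquad T(s)=\sum_A\frac{\mu_A^2}{|A|},\qquad V(s)=\sum_A|\mu_A|.$$

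The Cauchy–Schwarz inequality gives

$$V(s)^2\le T(s)\le p_1^2\|g-s\|_s^2. \tag{A.1}$$

**Lemma A.2.** *If $g\in\mathcal P_K$, $m$ is as in Section 2.3 and $r>0$, then*

$$|\{x\in D(s):|g-s|>r\}|\le\frac\xi4+\min\Big\{\frac{T(s)}{p_0^2r^2},\frac{V(s)}{p_0r}\Big\}.$$

*Proof.* In a box on which $s=y$, discard the cells that are mixed at $y+r$ or at $y-r$. By Lemma A.1, the discarded cells of all the boxes have total volume at most $2c_dK/m\le\xi/4$.

A remaining cell that contains a point with $|g-y|>r$ lies entirely in $\{g>y+r\}$ or entirely in $\{g\le y-r\}$. It therefore has $|\mu_A|\ge p_0r|A|$. Summing over these cells proves both bounds. $\square$

### A.2. Two lemmas on boxes

Put $\omega=2^dd!$. To a simplex $\Sigma$ with vertices $v_0,\dots,v_d$, associate the box

$$R(\Sigma)=\Big\{v_0+\sum_{i=1}^dt_i(v_i-v_0):|t_i|\le1\text{ for all }i\Big\}.$$

Its volume is $\omega|\Sigma|$. If $x\notin R(\Sigma)$, then $x$ has a coordinate with $|t_i|>1$, and replacing $v_i$ by $x$ strictly increases the volume of the simplex.

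For a bounded Borel set $L$ of positive volume, let $\eta(L)$ be the probability that the segment joining two independent uniform points of $L$ is not contained in $L$. This event is a projection of a Borel set, so it is Lebesgue measurable.

**Lemma A.3.** *There is $\kappa=\kappa(d)>0$ with the following property. If $0<\vartheta<1$ and $\eta(L)\le\kappa\vartheta^{d+1}$, then some box $R$ satisfies $|R|\le2\omega|L|$ and $|L\setminus R|\le\vartheta|L|$.*

*Proof.* Let $x_0,\dots,x_d$ be independent and uniform on $L$. Fix positive weights $\pi_0,\dots,\pi_d$ summing to one, and put

$$z_i=\sum_{j\le i}\pi_jx_j\Big/\sum_{j\le i}\pi_j.$$

One coefficient in $z_{i-1}$ is at least $1/i$, so $z_{i-1}$ has density at most $i^d/|L|$. It is independent of $x_i$, and $z_i$ lies on the segment from $z_{i-1}$ to $x_i$. Therefore

$$P(z_{i-1}\in L,\ z_i\notin L)\le i^d\eta(L).$$

Summing over $i$ gives $P(z_d\notin L)\le d^{d+1}\eta(L)$.

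Now average over uniformly distributed weights. The simplex $\Sigma$ spanned by the $x_i$ satisfies $E(|\Sigma\setminus L|/|\Sigma|)\le d^{d+1}\eta(L)$, whence

$$P(|\Sigma|>2|L|)\le2d^{d+1}\eta(L). \tag{A.2}$$

Draw $q=\lceil4(d+1)/\vartheta\rceil$ independent uniform points of $L$. Let $\Sigma^*$ be a simplex of greatest volume with vertices among them, and put $R=R(\Sigma^*)$. By (A.2) and a union bound, $P(|R|>2\omega|L|)\le1/4$ if $\kappa$ is small enough.

If a further uniform point falls outside $R$, it is a vertex of every simplex of greatest volume among all $q+1$ points. At most $d+1$ of the points have that property. Exchangeability gives

$$E(|L\setminus R|/|L|)\le(d+1)/(q+1)\le\vartheta/4.$$

Thus $P(|L\setminus R|>\vartheta|L|)\le1/4$, and some realisation of $R$ satisfies both requirements. $\square$

**Lemma A.4.** *There is a finite family $\mathcal G$ of boxes, depending only on $d$, such that every compact convex set $H\subset[0,1]^d$ lies in some $G\in\mathcal G$ with $|G|\le\omega|H|+1/4$.*

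*Proof.* Each nonempty $H$ lies in the interior of a box of volume strictly less than $\omega|H|+1/4$. If $|H|>0$, slightly enlarge $R(\Sigma)$, where $\Sigma$ is a largest simplex in $H$. If $|H|=0$, use a thin box.

The same box serves all convex sets sufficiently close to $H$ in the Hausdorff metric, because volume is continuous on convex sets. The nonempty compact convex subsets of the cube form a compact space, by Blaschke's selection theorem. A finite subcover gives $\mathcal G$. A box that serves a single point also serves the empty set. $\square$

### A.3. Proof of Theorem 3.1

We begin with $k=d$.

*Layers.* Divide $Q$, up to a null set, into open cubes $B$ of side

$$\delta=1/\lceil H2^{J/2}\rceil,$$

where $H\ge1$ is chosen below. For $0\le j\le J$, divide $[-1,1]$ into $2^j$ equal intervals of the form $(t,t']$, adding $-1$ to the first.

A *layer of generation $j$* is a nonempty set $B\cap g^{-1}(I)$, where $I$ is one of these intervals. The layers of generation zero are the cubes. Each layer is the union of at most two *children* in the next generation.

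The number of layers in $B$ is at most one plus the number of division points at which $B$ is mixed. At most $2d\delta^{1-d}$ cubes touch the boundary of $Q$. Lemma A.1, applied to the others, shows that the number of layers of generation $j$ is at most

$$n_j:=\delta^{-d}+CK2^j\delta^{1-d}. \tag{A.3}$$

*Visibility.* Suppose that $x$ and $x+v$ belong to a layer which does not contain the segment between them. Since $B$ is convex, $g$ is not monotone on the segment. The segment therefore contains one of the cut points in (a).

Here $v$ has length at most $\delta\sqrt d$. For fixed $v$, the points $x$ in question occupy length at most $K\delta\sqrt d$ on each line parallel to $v$. Integrating over these lines, and then over $v$, gives for each generation

$$\sum_L\eta(L)|L|^2\le CK\delta^{d+1}, \tag{A.4}$$

where the sum is over layers of positive volume.

*Good layers.* For $1\le j\le J$, put $\theta_j=\theta/\{24(J-j+1)^2\}$, so that $3\sum_j\theta_j\le\theta/4$. Call a layer of generation $j$ *good* if

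$$|L|\ge\theta_j/n_j\quad\text{and}\quad\eta(L)\le\kappa\theta_j^{d+1}.$$

By (A.3) and (A.4), the other layers of that generation have total volume at most

$$\theta_j+\frac{CK\delta^{d+1}n_j}{\kappa\theta_j^{d+2}}\le\theta_j+CK^2(\delta+2^j\delta^2)\,\theta_j^{-(d+2)}. \tag{A.5}$$

Now $\delta+2^j\delta^2\le2H^{-1}2^{-(J-j)/2}$, and $2^{-i/2}(i+1)^{2d+6}$ is bounded over $i\ge0$. We can therefore choose $H=CK^2\theta^{-(d+3)}$ so that (A.5) is at most $2\theta_j$ for all $j$ and $J$.

For each good layer, Lemma A.3 supplies a box $R_L$ with

$$|R_L|\le2\omega|L|,\qquad|L\setminus R_L|\le\theta_j|L|.$$

*Boxes with short descriptions.* Retain all layers of generation zero, and retain a later layer if it is good and its parent is retained. We attach a box $P_L$ to each retained layer. In generation zero it is the closed cube.

Suppose that $L$ has parent $L^-$. Let $\Lambda$ be an affine bijection from $[0,1]^d$ to $P_{L^-}$, selected by a fixed rule. By Lemma A.4 there is $G\in\mathcal G$ for which $P_L:=\Lambda(G)$ satisfies

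$$P_L\supset P_{L^-}\cap R_L,\qquad|P_L|\le2\omega^2|L|+\tfrac14|P_{L^-}|.$$

Let $v_j$ be the sum of $|P_L|$ over the retained layers of generation $j$. Layers of a given generation are disjoint, and each parent has at most two children. Hence $v_0=1$ and $v_j\le2\omega^2+v_{j-1}/2$, so that

$$v_J\le4\omega^2. \tag{A.6}$$

Suppose that all the layers of a point in generations $1,\dots,J$ are good, and that the point lies in each corresponding $R_L$. By induction it lies in each corresponding $P_L$. The sets $L\cap P_L$, over retained layers of generation $J$, therefore cover all of $Q$ except for volume $3\sum_j\theta_j\le\theta/4$.

*The step function.* Cut each $P_L$ of generation $J$ into $u^d$ congruent cells, and keep those contained in $L$. A cell that meets $L$ without being contained in it is of one of two kinds:

- it meets one of the $2d$ hyperplanes bounding the cube $B$ that contains $L$;
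- it lies in $B$ and is mixed at one of the two or fewer division points defining $L$.

A hyperplane meets at most $Cu^{d-1}$ cells. Lemma A.1 and (A.6) now show that we lose further volume at most $CK/u$. Choose $u=\lceil C'K/\theta\rceil$, with $C'$ depending only on $d$, so that this is at most $\theta/2$.

The kept cells lie in $Q$ and have disjoint interiors. Use them as the boxes of $s$, giving each the midpoint of its layer's interval as its value. Then $|D(s)|\ge1-\theta$, and $|g-s|\le2^{-J}$ on every box.

*Counting.* List the retained layers generation by generation, in a fixed order. The function $s$ is determined by recording, for each layer,

- which of its children are retained;
- its element of $\mathcal G$, if its generation is positive;
- which of its $u^d$ cells are kept, if its generation is $J$.

This record is a word over an alphabet whose size depends only on $d,K,\theta$. Its length is at most

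$$\sum_{j=0}^Jn_j\le(J+1)\delta^{-d}+CK2^J\delta^{1-d}\le C_*2^{J(d+1)/2}.$$

Also $N(s)\le u^dn_J\le C_*2^{J(d+1)/2}$. Taking $\mathcal S_{d,J}$ to be the set of step functions obtained as $g$ ranges over $\mathcal P_K$ completes the case $k=d$.

*The case $k<d$.* Choose an orthogonal matrix $O$ whose first $k$ columns span the subspace on which $g$ depends. Consider the cubes $O(\rho z+[0,\rho]^d)$, $z\in\mathbb Z^d$, that lie in $[\rho,1-\rho]^d$. For a sufficiently small $\rho=\rho(d,\theta)$, they cover volume at least $1-\theta/2$.

On each such cube, $g$ is determined by its restriction to a $k$-dimensional slice. The preceding argument used only (a) and the conclusion of Lemma A.1, both of which hold on the slice. Apply that argument in dimension $k$, with $J+1$ and $\theta/2$ in place of $J$ and $\theta$, and extend the resulting boxes along the other $d-k$ edges of the cube.

This gives a step function $s_0$ with

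$$|D(s_0)|\ge1-\theta,\qquad N(s_0)\le C_*2^{J(k+1)/2},$$

and $|g-s_0|\le2^{-J-1}$ on every box. In the coordinates defined by $O$, the function $s_0$ belongs to a fixed set whose log-cardinality is at most $C_*2^{J(k+1)/2}$.

Finally, replace $O$ by a nearest member of an $\epsilon$-net of the orthogonal group in operator norm, moving the boxes accordingly. Call the result $s$. Each point moves by at most $\epsilon\sqrt d$, so the boxes stay in $Q$ if $\epsilon\sqrt d<\rho$. By convexity, each moved box has volume at most $C\epsilon$ outside its original position. Hence

$$\|g-s\|_s^2\le4^{-J-1}+C\epsilon N(s_0)\le4^{-J}$$

if $\epsilon=4^{-J}2^{-J(k+1)/2}/C_*$ with $C_*$ large enough. The net can be chosen with log-cardinality at most $C_*J$, so the required count still holds. $\square$

### A.4. Proof of Theorem 3.2

Condition on the unreserved observations, so that $s$ is fixed. Write $T=T(s)$, $M=M(s)$ and $S=p_1\tau^2$.

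The vectors $Z_i=(Z_{iA})_A$ are independent, and their common mean $\nu$ satisfies $\nu^\top\nu=T$. Since cells overlap only in null sets, $E(Z_iZ_i^\top)$ is diagonal, with entries at most $S$. The covariance matrix $\Gamma$ of $Z_i$ therefore satisfies $\Gamma\preceq SI$. It follows that $EU=T$ and

$$\operatorname{var}U=\frac{4\nu^\top\Gamma\nu}\ell+\frac{2\operatorname{tr}(\Gamma^2)}{\ell(\ell-1)}\le\frac{4ST}\ell+\frac{4S^2M}{\ell^2}. \tag{A.7}$$

*Coverage.* By Chebyshev's inequality, with probability at least $1-\alpha$,

$$T-U\le2\Big(\frac{ST}{\alpha\ell}\Big)^{1/2}+\frac{2SM^{1/2}}{\alpha^{1/2}\ell}\le\frac T2+\frac{4SM^{1/2}}{\alpha\ell}.$$

On this event $T\le\bar T$. A point at which the band fails lies in one of three sets:

- $Q\setminus D(s)$, which has volume at most $\xi/4$;
- the part of $D(s)$ where $|\hat g-s|>2\xi^{-1/2}\|\hat g-s\|_s$, which has volume at most $\xi/4$ for every realisation of $\hat g$;
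- the part of $D(s)$ where $|g-s|>2\xi^{-1/2}\bar T^{1/2}/p_0$, which has volume at most $\xi/2$ by Lemma A.2.

This proves (2.3).

*Width.* Let $\Xi$ be the minimum of (2.4). Compare $s$ with the approximation to $g$ in $\mathcal S_{k,J}$, where $J=\lceil4(\log_2n)/(k+9)\rceil$. With constants $C'$ and $C''$ depending only on $d,K,\xi$, this gives

$$\Xi\le2\|\hat g_1-g\|^2+2\cdot4^{-J}+C'2^{J(k+1)/4}/n\le2\|\hat g_1-g\|^2+C''n^{-8/(k+9)}.$$

By (A.1) and the triangle inequality,

$$T\le2p_1^2(\|\hat g_1-g\|^2+\Xi),$$

$$\|\hat g-s\|_s^2\le3(\|\hat g-g\|^2+\|\hat g_1-g\|^2+\Xi).$$

By (A.7), the conditional mean of $\max(U,0)$ is at most $2T+3SM^{1/2}/\ell$. Moreover $M^{1/2}/\ell\le3\Xi$. Substitute these bounds into

$$\hat r^2\le8\xi^{-1}\big(\|\hat g-s\|_s^2+\bar T/p_0^2\big)$$

and take expectations. The quantities $d$ and $K$ enter only through $C''$. $\square$

### A.5. Proof of Theorem 3.3

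*Coverage.* Fix $s$ and signs $e_A\in\{-1,1\}$, and put $h=\sum_Ae_A1_A$. Almost surely,

$$\sum_Ae_A(Y-s_A)1_A(X)=h(X)\{g(X)-s(X)\}+h(X)\varepsilon.$$

The first term lies in $[-2,2]$. By (2.2) and Hoeffding's lemma, the centred sum is sub-Gaussian with variance parameter $\tau^2$. A union bound over the signs gives

$$P\{V(s)-\hat V(s)>t\}\le2^{M(s)}\exp\{-nt^2/(2\tau^2)\}.$$

The definition of $\Delta$ ensures that

$$\sum_{s\in\mathcal S}2^{M(s)}e^{-\Delta(s)}\le\sum_{k,J\ge1}e^{-J-k}\le1.$$

Hence, with probability at least $1-\alpha$, we have $V(s)\le p_0\xi r(s)/2$ for all $s\in\mathcal S$ simultaneously. On that event Lemma A.2 bounds the noncovered volume by $\xi/4+\xi/4+\xi/2=\xi$.

*Width.* Let $s^*\in\mathcal S_{k,J}$ be the approximation to $g$, where $J=\lceil2(\log_2n)/(k+5)\rceil$. The average associated with a cell $A$ has variance at most $p_1\tau^2|A|/n$. By (A.1) and the Cauchy–Schwarz inequality,

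$$E\hat V(s^*)\le p_12^{-J}+\tau\{p_1M(s^*)/n\}^{1/2}.$$

Both $M(s^*)$ and $\Delta(s^*)$ are $O(2^{J(k+1)/2})$. Therefore

$$E\,r(\tilde s)\le E\,r(s^*)=O\big(2^{-J}+2^{J(k+1)/4}n^{-1/2}\big)=O(n^{-2/(k+5)}).\qquad\square$$

### A.6. Proof of Theorem 3.4

*Quasiconvex perturbations.* Write $z=(x_2,\dots,x_k)$ and $u=x_1+z^\top z$. The map from $(x_1,z)$ to $(u,z)$ preserves volume. For $0<w\le1$, tile the $(u,z)$-space by rectangles $I$ with side $w$ in the $u$ direction and side $w^{1/2}$ in the other directions. Each has volume

$$v=w^{(k+1)/2},$$

and $O(1/v)$ of them correspond to points of $Q$.

Fix a smooth function $\varphi:\mathbb R^k\to[0,1]$ that is positive on the open unit cube and zero elsewhere. Let $\varphi_I$ be its affine transplant to $I$. For coefficients $a_I\in[-1,1]$ and a constant $b\in(0,1]$, put

$$\Psi=bw\sum_Ia_I\varphi_I,\qquad g_a=\lambda\{u+\Psi(u,z)\}.$$

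Uniformly in $a$ and $w$,

$$\Psi_u=O(b),\quad\Psi_z=O(bw^{1/2}),\quad\Psi_{uu}=O(b/w),\quad\Psi_{uz}=O(bw^{-1/2}),\quad\Psi_{zz}=O(b).$$

For small $b$, the inequality $u+\Psi(u,z)\le t$ is equivalent to $u\le U_t(z)$ for a smooth function $U_t$. Implicit differentiation gives $\nabla U_t=O(bw^{1/2})$ and

$$\nabla^2U_t=-\frac{\Psi_{zz}+\Psi_{uz}\nabla U_t^\top+\nabla U_t\Psi_{uz}^\top+\Psi_{uu}\nabla U_t\nabla U_t^\top}{1+\Psi_u}=O(b).$$

Fix $b$ so small that $U_t(z)-z^\top z$ is concave for all $t,a,w$. The sublevel sets $\{x_1\le U_t(z)-z^\top z\}$ of $g_a$ are then convex. When $k=1$ they are half-spaces. Since also $|g_a|\le\lambda(d+1)$ on $Q$, we have $g_a\in\mathcal Q_k$.

*Coverage under a prior.* Let the $a_I$ be independent and uniform on $[-1,1]$, and let $\bar P$ be the joint distribution of $a$ and the data. Let $\bar P_I$ be the same, except that the data are generated with $a_I$ replaced by zero. Below, $C$ may depend on $d,\lambda,\sigma$.

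The chi-squared divergence between single observations with means $g+f$ and $g$ is $\int_Qf^2/(\sigma^2-g^2)$. This bounds the Kullback–Leibler divergence, so Pinsker's inequality gives

$$\operatorname{TV}(\bar P,\bar P_I)\le C(nw^2v)^{1/2}.$$

Suppose that $x$ corresponds to a point of $I$. Under $\bar P_I$, the value $g_a(x)$ is independent of the data and uniform on an interval of length $2\lambda bw\varphi_I(x)$. If $\varphi_I(x)>\zeta$, it follows that

$$\bar P\{g_a(x)\in\mathcal B(x),\ |\mathcal B(x)|\le\zeta^2w\}\le\frac\zeta{2\lambda b}+C(nw^2v)^{1/2}.$$

The volume of the set of $x\in Q$ at which $\varphi_I(x)\le\zeta$, for the rectangle $I$ corresponding to $x$, tends to zero with $\zeta$, uniformly in $w$. Fix $\zeta$ so that this volume plus $\zeta/(2\lambda b)$ is at most $\gamma/4$. The coverage assumption then gives

$$\int_Q\bar P\{|\mathcal B(x)|>\zeta^2w\}\,dx\ge\frac{3\gamma}4-C(nw^2v)^{1/2}. \tag{A.8}$$

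Take $w=c_0n^{-2/(k+5)}$ with $c_0$ small. The right-hand side of (A.8) is at least $\gamma/2$, so the prior mean of $E_{g_a}W$ is at least $\gamma\zeta^2w/2$. This proves the first assertion.

*Width at $g_0$.* Put

$$t_I=\int_Q\frac{(\lambda bw\varphi_I)^2}{\sigma^2-g_0^2}.$$

Then $t_I\le Cw^2v$ and $\sum_It_I\le Cw^2$. Let $a'$ be an independent copy of $a$. The chi-squared divergence of the data distribution under $\bar P$ from that under $P_{g_0}$ satisfies

$$1+\chi^2=E\Big(1+\sum_Ia_Ia_I't_I\Big)^n\le\prod_I\cosh(nt_I)\le\exp(Cn^2w^4v).$$

Take $w=c_0n^{-4/(k+9)}$, so that $n^2w^4v=c_0^{(k+9)/2}$. For small $c_0$, the two data distributions are within $\gamma/4$ in total variation. The right-hand side of (A.8) is still at least $\gamma/2$, because $4/(k+9)>2/(k+5)$. Hence

$$\int_QP_{g_0}\{|\mathcal B(x)|>\zeta^2w\}\,dx\ge\gamma/4,$$

and $E_{g_0}W\ge\gamma\zeta^2w/4$. $\square$
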